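# Stochastic mirror descent for CV@R portfolios without strict complementarity: a Lotka–Volterra limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the asymptotic behaviour of the entropic stochastic mirror descent with steps $cn^{-\beta}$, $0<\beta<1$, when the minimizer lies on the boundary of the simplex and some Lagrange multipliers may vanish. This happens on every mean–CV@R frontier along which the set of held assets changes. We prove that the rescaled weights of the marginal assets converge to the stationary solution of a Lotka–Volterra system. For $\beta=1/2$, the Ruppert–Polyak average is $\sqrt n$-consistent for every $c>0$, with an explicit and generally non-Gaussian limit. For every other exponent, its error multiplied by $n^{\min(\beta,1-\beta)}$ converges almost surely to the solution of a quadratic program. In particular, the usual range $\beta>1/2$ loses the parametric rate. When the marginal assets are spanned by the held ones, their limiting weights are independent Gamma variables.

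## 1 Introduction

How fast does a stochastic algorithm learn that an asset should be left out of a portfolio? If the asset is clearly worse than the others, multiplicative updates remove it almost at once. The question is delicate for a *marginal* asset, which is absent from the optimal portfolio although buying a little of it costs nothing at first order. In the language of optimization, strict complementarity fails.

Such assets cannot be avoided. When the risk aversion varies, an asset is marginal at the moment it enters or leaves the portfolio. Under a spanning relation in the spirit of Huberman and Kandel [16], every asset outside the spanning set is marginal, whatever the risk aversion.

Costa, Gadat and Huang [4] minimize a mean–CV@R criterion by a biased stochastic mirror descent (SMD) with the entropy as mirror map. They prove almost sure convergence for steps $n^{-\beta}$ with $\beta>1/2$, and a bound of order $n^{-1/2}$ on the excess risk for tuned steps. In their numerical section they state, without proof, that Ruppert–Polyak averaging [24, 26] improves this rate to $n^{-1}$. We will see that one marginal asset is enough to make this false for all $\beta\in(1/2,1)$, and that it is true for $\beta=1/2$.

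For empirical risk minimization, the limit law without strict complementarity is classical, see King and Rockafellar [18]. For averaged stochastic approximation under constraints, the reference results are the central limit theorems of Duchi and Ruan [7] and of Davis, Drusvyatskiy and Jiang [5]. Both assume strict complementarity.

Less is known without this assumption. Buche and Kushner [3] obtain a reflected diffusion for the last iterate of projected recursions, at the scale of the square root of the step. Flammarion and Bach [10] bound the error of averaged dual averaging for quadratic objectives. Khamaru [17] gives instance-dependent bounds for a variance-reduced method. For mirror methods, Azizian, Iutzeler, Malick and Mertikopoulos [1, 2] show that the geometry of the mirror map at the boundary slows down the last iterate. Non-Gaussian boundary behaviour of other kinds appears in [19, 20]. To our knowledge, no limit law was available for SMD in the presence of a marginal asset.

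Our limit belongs to population dynamics. The links between exponential weights, replicator equations and Lotka–Volterra systems are well known [15, 21], and survival under noise is studied in [13, 14]. Here the system describes the *error* of the algorithm, and its growth rates are created by the step sizes. Our main results are the following.

- First, for every $\beta\in(0,1)$ we identify the limit of the rescaled marginal weights (Theorem 1). A quadratic program decides which assets survive at this scale. No non-degeneracy is required of this program either.
- Second, we deduce the asymptotics of the averaged algorithm (Theorem 2). The exponent $1/2$, known as the robust choice for merely convex problems [22], is the only one that gives the rate $n^{-1}$ on all the problems considered. Combining two runs keeps this rate and is also efficient in the regular case (Corollary 2.2).

All results are asymptotic, for a fixed number of assets. Section 2 describes the algorithm and states the limit theorems, and Section 3 applies them to portfolios. The proofs are in Appendices A, B and C.

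## 2 Mirror descent at a boundary optimum

### 2.1 Financial model and algorithm

Let $Z=(Z_0,\dots,Z_{m-1})$ be the returns of $m$ assets and $\Delta_m$ the simplex of portfolios. By [25], penalizing the mean return by the CV@R of the loss at level $\alpha\in(0,1)$ amounts to minimizing over $\Delta_m\times\mathbb R$ the function
$$
p_\lambda(u,\theta)=-\mathbb E\langle Z,u\rangle+\lambda\Big(\theta+\frac1\alpha\mathbb E\big(-\langle Z,u\rangle-\theta\big)^+\Big).
$$

More generally, we consider a convex function $F$ on $\Delta_m\times\mathbb R^q$, with minimizer $x^\star=(u^\star,\theta^\star)$. The algorithm of [4] starts from a deterministic point with positive weights. Given stochastic gradients $\hat g_k$, it updates $X_k=(U_k,\theta_k)$ by
$$
U_{k+1,i}=\frac{U_{k,i}e^{-\eta_k\hat g_{k,i}}}{\sum_jU_{k,j}e^{-\eta_k\hat g_{k,j}}},\qquad \theta_{k+1}=\theta_k-\eta_k\hat g_{k,\theta}.
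$$
Throughout the paper, $c>0$, $0<\beta<1$ and
$$
\eta_k=ck^{-\beta},\qquad \gamma=\min(\beta,1-\beta),\qquad \bar X_n=\frac1n\sum_{k=1}^nX_k .
$$

For the analysis, we label the assets so that $u_0^\star>0$ and eliminate $u_0$. A point is then written $x=(u_1,\dots,u_{m-1},\theta)$, and all derivatives refer to these coordinates. Set $Y_{k,i}=\log(U_{k,i}/U_{k,0})$ and $G_{k,i}=\hat g_{k,i}-\hat g_{k,0}$, together with $Y_{k,\theta}=\theta_k$ and $G_{k,\theta}=\hat g_{k,\theta}$. The algorithm becomes
$$
Y_{k+1}=Y_k-\eta_kG_k. \tag{1}
$$

**Assumption 1 (Local curvature).** *$F$ is convex on $\mathbb R^{m-1+q}$ and of class $C^3$ near $x^\star$, and $H=\nabla^2F(x^\star)$ is positive definite.*

Let $\mathcal F_k$ be the information available before $G_k$ is drawn.

**Assumption 2 (Biased simulations).** *We have $G_k=F'(X_k)+b_k+\xi_k$, where the subgradient $F'(X_k)$ and the bias $b_k$ are $\mathcal F_k$-measurable and $\mathbb E[\xi_k|\mathcal F_k]=0$. Moreover:*

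*i) $|b_k|\le Ck^{-\gamma}$ and $\mathbb E[|G_k|^p|\mathcal F_k]\le C$, for some $p\ge4$ with $p>2/\beta$.*

*ii) Almost surely on $\{X_k\to x^\star\}$, $k^\gamma b_k\to b$ and $\mathbb E[\xi_k\xi_k^T|\mathcal F_k]\to\Gamma$, where $b$ and $\Gamma$ are deterministic and $\Gamma$ is positive definite.*

The sampled gradients may be discontinuous in $x$, as they are for the CV@R. Exact simulation corresponds to $b_k=0$.

Let $g=\nabla F(x^\star)$. We split the coordinates into three sets.

- $I$ contains $\theta$ and the held assets other than asset $0$. Optimality gives $g_I=0$.
- $D=\{i:u_i^\star=0,\ g_i=0\}$ contains the marginal assets.
- $J=\{i:u_i^\star=0,\ g_i>0\}$ contains the dominated assets.

Strict complementarity means that $D=\emptyset$.

### 2.2 The limiting Lotka–Volterra system

The coordinates in $I$ oscillate quickly, and their variance pushes on the gradient through the third derivative of $F$. To describe this effect, let $P$ be the block diagonal $I\times I$ matrix equal to $(u_i^\star\delta_{ij}-u_i^\star u_j^\star)$ on the assets and to the identity on $\theta$. It is positive definite, so $PH_{II}$ has positive eigenvalues. We may therefore define $\Lambda$ and $\kappa$ by
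$$
PH_{II}\Lambda+\Lambda H_{II}P=P\Gamma_{II}P,\qquad \kappa=\frac12\sum_{i,j\in I}\Lambda_{ij}\,\partial_i\partial_j\nabla F(x^\star). \tag{2}
$$
With $\mathbf 1_D$ the indicator vector of $D$, set
$$
a=b+\mathbb 1_{\{\beta\le1/2\}}\,c\kappa-\mathbb 1_{\{\beta\ge1/2\}}\,\frac\gamma c\,\mathbf 1_D,
$$
$$
v^\star=\arg\min\Big\{\tfrac12\langle x,Hx\rangle+\langle a,x\rangle\ :\ x_D\ge0,\ x_J=0\Big\}. \tag{3}
$$

The coordinates in $I$ are eliminated by means of
$$
\Pi x=x_D-H_{DI}H_{II}^{-1}x_I,\qquad S=H_{DD}-H_{DI}H_{II}^{-1}H_{ID}.
$$
Write $v=v_D^\star$ and $\mu=c(Sv+\Pi a)$. The optimality conditions of (3) are
$$
(Hv^\star+a)_I=0,\qquad v\ge0,\qquad\mu\ge0,\qquad\langle\mu,v\rangle=0. \tag{4}
$$
We call $D_+=\{i\in D:v_i>0\}$ the set of *surviving* assets and put $D_0=D\setminus D_+$. Exponentials and logarithms of vectors are taken coordinatewise.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold with $\beta\le1/2$, and let $(W_t)_{t\in\mathbb R}$ be a Brownian motion with covariance $\Gamma$. There is a unique continuous process $(\mathcal V_t)_{t\in\mathbb R}$ which vanishes on $D_0$, satisfies*
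$$
d\log\mathcal V_{t,i}=-c\big(S(\mathcal V_t-v)\big)_i\,dt-c\,d(\Pi W_t)_i,\qquad i\in D_+, \tag{5}
$$
*and is such that the family $(\log \mathcal V_{t,D_+})_{t\in\mathbb R}$ is tight. This process is stationary and $\mathbb E\mathcal V_t=v$.*

### 2.3 Limit theorems

The marginal weights evolve on the time scale
$$
h_k=k^{-\beta-\gamma},\qquad t_n=\sum_{k<n}h_k.
$$
For $\beta\ge1/2$ we have $t_n=\log n+O(1)$. We put $V_k=k^\gamma U_{k,D}$, and $V(t)=V_k$ for $t\in[t_k,t_{k+1})$.

**Theorem 1 (Limit of the marginal weights).** *Under Assumptions 1 and 2:*

*i) Almost surely, $X_n\to x^\star$ and $\sum_n|U_{n,J}|<\infty$.*

*ii) If $\beta>1/2$, then $n^{1-\beta}U_{n,D}\to v$ almost surely.*

*iii) If $\beta\le1/2$, then $V(t_n+\cdot)$ converges in law to $\mathcal V$, locally uniformly. In particular, $n^\beta U_{n,D}$ converges in law to $\mathcal V_0$.*

**Theorem 2 (Limit of the averaged algorithm).** *Under Assumptions 1 and 2:*

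*i) If $\beta\ne1/2$, then almost surely*
$$
n^\gamma(\bar X_n-x^\star)\to\frac{v^\star}{1-\gamma},\qquad n^{2\gamma}\big(F(\bar X_n)-F(x^\star)\big)\to\frac{\langle v^\star,Hv^\star\rangle}{2(1-\gamma)^2}.
$$

*ii) If $\beta=1/2$, then $\sqrt n(\bar X_n-x^\star)$ converges in law to the vector $\mathcal X$ given by $\mathcal X_J=0$ and*
$$
\mathcal X_D=\int_{-\infty}^0e^{t/2}\,\mathcal V_t\,dt,\qquad
\mathcal X_I=-H_{II}^{-1}\Big(\int_{-\infty}^0e^{t/2}\,dW_{t,I}+2a_I+H_{ID}\mathcal X_D\Big).
$$
*Moreover, $\mathbb E\mathcal X=2v^\star$ and the sequence $n\big(F(\bar X_n)-F(x^\star)\big)$ is tight.*

Let us read this result when $b=0$.

- For $\beta>1/2$, we have $v^\star\neq0$ as soon as $D\ne\emptyset$. The excess risk then has the exact order $n^{-2(1-\beta)}$.
- For $\beta<1/2$, we have $v^\star\ne0$ as soon as $\kappa_I\ne0$. The exact order is then $n^{-2\beta}$.
- For $\beta=1/2$, the order is $n^{-1}$, and no knowledge of the curvature is needed to choose $c$.

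Tightness and convergence in probability are preserved by contiguity. These orders of magnitude for $\bar X_n-x^\star$ therefore persist under contiguous perturbations of the law of the sample.

At $\beta=1/2$ the limit carries the bias $c\kappa$, even in the regular case. This is the bias known for constant steps, and it can be removed by Richardson–Romberg extrapolation, as in [6] (see also [11]).

**Corollary 2.2 (Extrapolation).** *Let Assumptions 1 and 2 hold with $\beta=1/2$ and $b_k=0$. Suppose that $G_k=G(X_k,Z^k)$ with i.i.d. $Z^k$, and that $x\mapsto G(x,Z^1)$ is continuous in $L^2$ at $x^\star$. Run the algorithm with the constants $c$ and $2c$ on the same sample. Obtain $\hat X_n$ from $2\bar X_n^{(c)}-\bar X_n^{(2c)}$ by setting negative weights to zero and renormalizing.*

*Then $\sqrt n(\hat X_n-x^\star)$ and $n(F(\hat X_n)-F(x^\star))$ are tight. If $D=\emptyset$, then $\sqrt n(\hat X_n-x^\star)_I$ converges in law to $\mathcal N(0,H_{II}^{-1}\Gamma_{II}H_{II}^{-1})$.*

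The last covariance is the optimal one of [5, 7].

The main difficulty in the proofs is that every face of the orthant is invariant for the Lotka–Volterra system. Convergence on bounded time intervals therefore does not tell which assets are present in the limit. We settle this with two pathwise estimates. They measure dual variables with an inverse Hessian, an idea also used in [10]. They cover the critical assets, for which $v_i=\mu_i=0$, where survival criteria based on the sign of an invasion rate give no answer.

## 3 Marginal assets in CV@R portfolios

We now take $F=p_\lambda$. With $\chi=\mathbb 1_{\{-\langle Z,u\rangle>\theta\}}$, the sampled gradient is
$$
G_i(x,Z)=-(Z_i-Z_0)\Big(1+\frac\lambda\alpha\chi\Big),\qquad G_\theta(x,Z)=\lambda\Big(1-\frac\chi\alpha\Big). \tag{6}
$$

### 3.1 The efficient frontier

The market of [4] consists of a savings account driven by a CIR rate and of correlated geometric Brownian motions. Under Assumption 2 of [4], the correlation matrix is invertible, and $Z$ has a density and a finite moment of some order $p>4$ (see Appendix C of [4]).

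**Proposition 3.1.** *In this market, suppose that $u^\star$ holds at least one risky asset. Then Assumption 1 holds, and so does Assumption 2 for exact samples and every $\beta\ge1/2$. The latter remains true, with $b=0$, for independent approximations of $Z$ that converge in law, have bounded moments of some order $p>4$, and have a gradient bias uniformly $o(k^{-\gamma})$.*

**Proposition 3.2.** *Suppose that $Z$ is integrable and has a density, and that $p_\lambda$ has a unique minimizer for each $\lambda\in[\lambda_1,\lambda_2]\subset(0,\infty)$. If an asset is held at exactly one endpoint, then it is marginal for some $\lambda\in[\lambda_1,\lambda_2]$.*

### 3.2 Spanned assets

Suppose that each asset which is not held is a fully invested combination of the held ones, plus a residual:
$$
Z_i=\sum_{j:\,u_j^\star>0}B_{ij}Z_j+e_i,\qquad\sum_jB_{ij}=1. \tag{7}
$$
Here $e$ is centred, independent of the held returns, and has a positive definite covariance $\Omega$. Let $\pi$ be the minimizer of $\langle\pi,\Omega\pi\rangle$ over the simplex, and $\nu$ the minimum. Thus $\pi$ is the long-only minimum variance portfolio of the residuals.

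Assume that the optimal loss $-\langle Z,u^\star\rangle$ has a bounded continuous density $\varphi$, and set
$$
s_0=\frac{\lambda\varphi(\theta^\star)}\alpha,\qquad\sigma^2=1+2\lambda+\frac{\lambda^2}\alpha.
$$

**Corollary 3.3 (Gamma limit).** *Under (7) and Assumptions 1 and 2 with exact samples, all the assets that are not held are marginal.*

*i) If $\beta>1/2$, then $n^{1-\beta}U_{n,D}\to\dfrac{1-\beta}{cs_0\nu}\,\pi$ almost surely.*

*ii) If $\beta=1/2$, then the variables $\sqrt n\,U_{n,i}$, $i\in D$, converge jointly in law to independent Gamma variables with shapes $\dfrac{\pi_i}{c^2\sigma^2\nu}$ and common rate $\dfrac{2s_0}{c\sigma^2}$. A shape equal to zero stands for the constant $0$.*

The correlations between residuals decide which assets survive, but they create no dependence between the limiting weights. For a single marginal asset, the stationary law of (5) is given by Dufresne's identity [8]. Related product and Dirichlet invariant laws appear in [14, 23].

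Suppose finally that the only held asset is an index fund, and that it spans at least one other asset. Then $I=\{\theta\}$ and $\kappa_\theta=\lambda\Lambda\varphi'(\theta^\star)/(2\alpha)$, with $\Lambda>0$. If $\varphi'(\theta^\star)\ne0$, as for Gaussian returns with $\alpha\neq1/2$, then $\beta=1/2$ is the only exponent in $(0,1)$ that gives the rate $n^{-1}$.

## Appendix A. Reduction of the SMD to the marginal assets

We write $d_k=X_k-x^\star$. The constant $C$ may change from line to line. We will often use that $\eta_kk^{-\gamma}=ch_k$, that $\eta_k^2\le c^2h_k$ and that $\sum_k\eta_k^{p/2}<\infty$.

### A.1 A martingale estimate

**Lemma A.1.** *Let $r\ge2$, let $s_k\geq0$ be $\mathcal F_k$-measurable, and let $(\varepsilon_k)$ be deterministic and non-increasing with $\sum_k\varepsilon_k^{r/2}<\infty$. Suppose that $\zeta_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\zeta_k|\mathcal F_k]=0$ and $\mathbb E[|\zeta_k|^r|\mathcal F_k]\le C(\varepsilon_ks_k)^{r/2}$. Then almost surely*
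$$
\lim_{j\to\infty}\ \sup_{n>j}\frac{\big|\sum_{k=j}^{n-1}\zeta_k\big|}{1+\sum_{k=j}^{n-1}s_k}=0.
$$

*Proof.* For $l\ge0$, keep only the terms $k\ge j$ for which $s_j+\dots+s_k\le2^l$. This defines a martingale $M^{(l)}$. The Burkholder–Rosenthal inequality [12, Theorem 2.11] gives, with sums over the kept terms,
$$
\mathbb E\sup_n|M_n^{(l)}|^r\le C\,\mathbb E\Big(\sum\mathbb E[|\zeta_k|^2|\mathcal F_k]\Big)^{r/2}+C\,\mathbb E\sum|\zeta_k|^r\le C(\varepsilon_j2^l)^{r/2}.
$$
The supremum in the statement is at most $\sup_l2^{1-l}\sup_n|M^{(l)}_n|$. Its moment of order $r$ is therefore at most $C\varepsilon_j^{r/2}$, which is summable in $j$. ∎

### A.2 Proof of Theorem 1 i)

*Step 1: descent inequality.* Let $\Psi_k=\mathrm{KL}(u^\star|U_k)+|\theta_k-\theta^\star|^2/2$. As a function of $Y_k$, this quantity has gradient $d_k$ and Hessian bounded by the identity. It tends to $0$ when $X_k\to x^\star$, and $|d_k|^2\le2\Psi_k$ by Pinsker's inequality.

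Set $\vartheta_k=\min(|d_k|^2,|d_k|)$. By Assumption 1 and convexity, there is $c_0>0$ such that
$$
\langle F'(X_k),d_k\rangle\ge F(X_k)-F(x^\star)\ge2c_0\vartheta_k.
$$
For large $k$ we also have $|\langle b_k,d_k\rangle|\le c_0\vartheta_k+Ck^{-2\gamma}$. Hence, by (1),
$$
\Psi_{k+1}+c_0\eta_k\vartheta_k\le\Psi_k-\eta_k\langle\xi_k,d_k\rangle+\eta_k\big(\eta_k|G_k|^2+Ck^{-2\gamma}\big). \tag{8}
$$
Taking expectations gives $\sum_{k\le n}\eta_k\mathbb E\vartheta_k=o(\sum_{k\le n}\eta_k)$. Fatou's lemma yields $\liminf\vartheta_k=0$, and so $\liminf\Psi_k=0$, almost surely.

*Step 2: no late excursion.* Apply Lemma A.1 to $\zeta_k=\eta_k\langle\xi_k,d_k\rangle$, with $r=p$, $\varepsilon_k=\eta_k$ and $s_k=\eta_k|d_k|^2$. If $j$ is large and $|d_k|\le1$ for $j\le k<n$, summing (8) gives
$$
\Psi_n+\frac{c_0}2\sum_{k=j}^{n-1}\eta_k|d_k|^2\le\Psi_j+o(1)+\sum_{k=j}^{n-1}\eta_k\big(\eta_k|G_k|^2+Ck^{-2\gamma}\big). \tag{9}
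$$
Here $o(1)$ tends to $0$ as $j\to\infty$, uniformly in $n$. Moreover, $\eta_k|G_k|^2\to0$ almost surely, because its moments of order $p/2$ are summable.

Fix $\varepsilon<1/6$ and suppose that $\Psi$ goes from below $\varepsilon$ to above $3\varepsilon$ infinitely often. Its increments from the region $\{\Psi\le1/2\}$ tend to zero. So there are arbitrarily large $j<n$ with $\Psi_j\le2\varepsilon$, $\Psi_n>3\varepsilon$ and $\Psi_k\in[\varepsilon,3\varepsilon]$ for $j\le k<n$. On this range $|d_k|$ is bounded away from zero, and (9) gives $\Psi_n\le2\varepsilon+o(1)$. This is a contradiction, so $X_k\to x^\star$.

*Step 3: dominated assets.* By the martingale law of large numbers, $\sum_{k\le n}\eta_k\xi_k=o(n^{1-\beta})$ almost surely. For $i\in J$ it follows that $Y_{n,i}\sim-g_i\sum_{k<n}\eta_k$. Therefore $U_{n,i}\le e^{Y_{n,i}}$ is summable. ∎

### A.3 Elimination of the held assets

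All statements in this subsection hold almost surely. For a sequence $(f_k)$, consider
$$
\limsup_{j\to\infty}\ \sup_{n>j}\frac{\big|\sum_{k=j}^{n-1}f_k\big|}{1+t_n-t_j}.
$$
We call $(f_k)$ *moderate* if this quantity is finite and *negligible* if it is zero. We write $f_k\approx f_k'$ when the difference is negligible. Three elementary rules will be used.

- The increments of a convergent sequence are negligible.
- A non-negative moderate sequence multiplied by $o(1)$ is negligible.
- If $f_k\ge0$ is moderate and $f'_k\ge0$ is negligible, then $\sqrt{f_kf'_k}$ is negligible, by the Cauchy–Schwarz inequality.

**Proposition A.2.** *With $z_k=\log V_k$, we have*
$$
\eta_k(Hd_k+\xi_k)_I+ch_ka_I\approx0, \tag{10}
$$
$$
z_{k+1}-z_k\approx-ch_k(SV_k+\Pi a)-\eta_k\Pi\xi_k. \tag{11}
$$

*Proof. Step 1: moderate terms.* Lemma A.1 with $r=p/2$ and $\varepsilon_k=s_k=\eta_k^2$ gives
$$
\eta_k^2G_kG_k^T\approx\eta_k^2\,\mathbb E[G_kG_k^T|\mathcal F_k]. \tag{12}
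$$
Hence $\eta_k^2|G_k|^2$ is moderate, and so is $\eta_k|d_k|^2$ by (9). Another application of Lemma A.1, with $s_k=\eta_k|A_k|^2$, shows that
$$
\eta_k\,\xi_kA_k^T\approx0\quad\text{for every adapted sequence }A_k=O(|d_k|). \tag{13}
$$
By Taylor's formula, $G_k=g+Hd_k+R_k+b_k+\xi_k$, where
$$
R_k=\tfrac12\nabla^3F(x^\star)[d_k,d_k]+o(|d_k|^2).
$$
Let $y^\star$ be the value of $Y_I$ at $x^\star$ and set $y_k=Y_{k,I}-y^\star$. Then $y_k=O(|d_k|)$.

*Step 2: the squares of the marginal weights are negligible.* Define
$$
\tilde U_k=u_0^\star\exp\big(Y_{k,D}-H_{DI}H_{II}^{-1}y_k\big).
$$
For $i\in D$ we have $\tilde U_{k,i}=(1+o(1))U_{k,i}$ and $\tilde U_{k+1,i}=\tilde U_{k,i}\exp(-\eta_k(\Pi G_k)_i)$. Since $\Pi g=0$,
$$
\Pi G_k=SU_{k,D}+\Pi\xi_k+O\big(|U_{k,J}|+|d_k|^2+k^{-\gamma}\big).
$$
We expand the exponential and use $\tilde U_k\to0$. This gives
$$
\sum_{i\in D}(\tilde U_{k+1,i}-\tilde U_{k,i})=-\eta_k\langle U_{k,D},SU_{k,D}\rangle-\eta_k\langle\tilde U_k,\Pi\xi_k\rangle+o(1)\big(\eta_k|U_{k,J}|+\eta_k|d_k|^2+h_k+\eta_k^2|G_k|^2\big).
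$$
The left-hand side and the last two terms on the right are negligible. As $S$ is positive definite, $\eta_k|U_{k,D}|^2\approx0$. By the third rule and Theorem 1 i),
$$
\eta_k|d_k|\,|U_{k,D\cup J}|\approx0. \tag{14}
$$

*Step 3: averaging of the fast coordinates.* Expanding $X_k$ in the variables $y_k$ and $e^{Y_{k,D\cup J}}$ gives
$$
d_{k,I}=Py_k+O\big(|d_k|^2+|U_{k,D\cup J}|\big).
$$
Next, by (1),
$$
y_{k+1}y_{k+1}^T-y_ky_k^T=-\eta_k\big(G_{k,I}y_k^T+y_kG_{k,I}^T\big)+\eta_k^2G_{k,I}G_{k,I}^T.
$$
The left-hand side is negligible. Using (12), (13), (14) and $g_I=0$, we obtain
$$
\eta_k\big(H_{II}Py_ky_k^T+y_ky_k^TPH_{II}\big)\approx\eta_k^2\Gamma_{II}.
$$
Multiply by $P$ on both sides and invert the linear map in (2). This gives $\eta_kPy_ky_k^TP\approx\eta_k^2\Lambda$. Together with (14), it follows that $\eta_kR_k\approx\eta_k^2\kappa$.

*Step 4: conclusion.* If $\beta\le1/2$ then $\eta_k^2=c^2h_k$, and otherwise $\eta_k^2$ is summable. Also $\eta_kb_k\approx ch_kb$. Therefore
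$$
Y_{k+1}-Y_k\approx-\eta_k(g+Hd_k+\xi_k)-ch_k\big(b+\mathbb 1_{\{\beta\le1/2\}}c\kappa\big).
$$
Since $Y_{k,I}$ converges, the rows in $I$ give (10).

To get (11), apply $\Pi$ and note that $z_{k,i}=Y_{k,i}+\log U_{k,0}+\gamma\log k$. The sequence $\log U_{k,0}$ converges. Finally, $\log(1+1/k)\approx h_k\mathbb 1_{\{\beta\ge1/2\}}$, which produces the last term in the definition of $a$. ∎

## Appendix B. Proof of the limit theorems

### B.1 Two pathwise estimates

Put $A=cS$, so that $c(Sx+\Pi a)=A(x-v)+\mu$. We study locally bounded measurable paths satisfying
$$
z(t)=w(t)-\int_0^t\big(A(e^{z(s)}-v)+\mu\big)\,ds. \tag{15}
$$
We only use that $A$ is symmetric positive definite, that $v,\mu\ge0$ and that $\langle\mu,v\rangle=0$. The size of a vector is measured by the subadditive function
$$
[z]=\sum_{i\in D_+}|z_i|+\sum_{i\in D_0}z_i^+.
$$
A bound on $[z]$ keeps all the weights $e^{z_i}$ bounded, and keeps the surviving ones away from zero. The constants below depend only on $A$ and $v$.

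**Lemma B.1.** *If $\omega=\sup_{[0,T]}[w]$, then*
$$
\Big|\int_0^T(e^z-v)\,dt\Big|^2\le C\big(\omega^2+|v|\,\omega T+T\big).
$$

*Proof.* Let $L(t)=\int_0^t(e^z-v)$, so that $AL(t)=w(t)-z(t)-t\mu$. Then
$$
\tfrac12\langle L(T),AL(T)\rangle=\int_0^T\langle w-z-t\mu,\ e^z-v\rangle\,dt.
$$
We have $\langle\mu,e^z-v\rangle\ge0$, and $-\langle z,e^z-v\rangle$ is bounded above by a constant. Moreover, $\langle w,e^z-v\rangle\le\omega(|e^z|_1+|v|_1)$. The right-hand side is therefore at most $\omega\big(|L(T)|_1+2T|v|_1\big)+CT$. Young's inequality concludes the proof. ∎

The next lemma shows that the system forgets its past, provided that $w$ has a small average slope on long intervals.

**Lemma B.2.** *There are $\delta,K_0,C>0$ with the following property. Let $K_0\le K\le t-s$. Suppose that $[z(s)]\le\delta(t-s)$, and that $\operatorname{osc}_{[t-r,t]}w\le\delta r$ for all $r\in[K,t-s]$. Then*
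$$
[z(t)]\le CK\qquad\text{and}\qquad\int_{t-r}^t|e^z|\le Cr\quad\text{for all }r\in[K,t-s].
$$

*Proof. Step 1: one block.* We claim that there are $\varepsilon,\delta_1\in(0,1)$ such that, on any interval, written here as $[0,T]$,
$$
[z(0)]\le\varepsilon T\ \text{ and }\ 1+\operatorname{osc}_{[0,T]}w\le\delta_1T\quad\Longrightarrow\quad[z(T)]\le\frac{\varepsilon T}2\ \text{ and }\ \int_0^T|e^z|\le CT. \tag{16}
$$
The bound on the integral follows from Lemma B.1, with $C$ independent of $\varepsilon$ and $\delta_1$.

For the other bound, let $\mathrm{pr}$ be the projection onto the closed convex cone $\mathcal C=\{x:[x]=0\}$ for the inner product $\langle\cdot,A^{-1}\cdot\rangle$. Let $\mathcal L(x)$ be half the squared distance from $x$ to $\mathcal C$. This function is $C^1$ and comparable to $[x]^2$, with gradient $A^{-1}(x-\mathrm{pr}\,x)$. Since $\mathrm{pr}\,x-\mu\in\mathcal C$, we have $\langle\nabla\mathcal L(x),\mu\rangle\ge0$.

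Set $\tilde w=w-w(0)$ and $x=z-\tilde w$. The path $x$ is absolutely continuous, and
$$
\frac d{dt}\mathcal L(x)\le-\langle z-\mathrm{pr}\,x,\ e^z-v\rangle+\langle\tilde w,e^z-v\rangle.
$$
Here $\langle\mathrm{pr}\,x,e^z-v\rangle\le0$. Also $\langle z,e^z-v\rangle\ge c_1[z]-C$ for some $c_1>0$, as one checks coordinate by coordinate. Thus, for every $\tau\in[0,T]$,
$$
\mathcal L(x(T))+c_1\int_\tau^T[z]\le\mathcal L(x(\tau))+C\delta_1T^2.
$$
Taking $\tau=0$ shows that $[z(\tau')]\le C(\varepsilon^2+\delta_1)T$ for some $\tau'\in[0,T]$. Taking then $\tau=\tau'$ gives
$$
[z(T)]\le C\big(\varepsilon^2+\sqrt{\delta_1}\big)T.
$$
We obtain (16) by choosing first $\varepsilon$ and then $\delta_1$ small.

*Step 2: iteration.* Take $\delta=\min(\varepsilon/2,\delta_1/4)$ and $K_0=2/\delta_1$. Write $t-s=(2^{l+1}-1)T_0$, with $l\ge0$ an integer and $T_0\in[K,3K]$. Cut $[s,t]$ into consecutive blocks of lengths $T_l,\dots,T_0$, where $T_j=2^jT_0$.

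On the block of length $T_j$, the oscillation of $w$ is at most $2\delta T_j$. Also $[z(s)]\le\varepsilon T_l$. We can therefore apply (16) to the blocks one after the other, and we get $[z(t)]\le\varepsilon T_0/2$. Finally, $[t-r,t]$ is covered by blocks of total length at most $5r$, which gives the bound on the integral. ∎

### B.2 Proof of Proposition 2.1 and of Theorem 1 ii), iii)

*Step 1: the driving path.* Let $z(t)=\log V(t)$ and define $w$ by (15). Put $M(t)=\sum_{j<k}j^{-\beta}\xi_j$ for $t\in[t_k,t_{k+1})$. During one step, the integral in (15) changes by $O(\eta_k)$. So (11) says that $w=-c\Pi M+\mathcal E$, where almost surely
$$
\lim_{s\to\infty}\ \sup_{t>s}\frac{|\mathcal E(t)-\mathcal E(s)|}{1+t-s}=0. \tag{17}
$$

We draw three consequences. First, $k^{-2\beta}\le h_k$, so the martingale law of large numbers gives
$$
\sup_{[0,t]}|w|=o(t)\quad\text{almost surely.} \tag{18}
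$$
Second, for every $\delta>0$,
$$
\lim_{K\to\infty}\limsup_{t\to\infty}\ \mathbb P\big(\operatorname{osc}_{[t-r,t]}w>\delta r\text{ for some }r\in[K,t]\big)=0. \tag{19}
$$
For $\mathcal E$ this follows from (17). For $M$, Doob's inequality bounds the contribution of $r\in[2^jK,2^{j+1}K]$ by $C/(\delta^22^jK)$, and we sum over $j\ge0$.

Third, let $\beta\le1/2$. On an interval $[t+s,t+s']$, the sum of the conditional covariances of the increments of $M$ tends to $(s'-s)\Gamma$ as $t\to\infty$, and the sum of their fourth moments tends to $0$. By the functional central limit theorem for martingales [9, Theorem 7.1.4], $M(t+\cdot)-M(t)$ converges in law to $W$. Jointly with it, $w(t+\cdot)-w(t)$ converges to $-c\Pi W$. We assume $\beta\le1/2$ in Steps 2 to 4.

*Step 2: tightness.* By (19) and Lemma B.2 with $s=0$, the variables
$$
[z(t)]\qquad\text{and}\qquad\sup_{1\le r\le t}\frac1r\int_{t-r}^t|V| \tag{20}
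$$
are tight as $t\to\infty$. Equation (15) can be written as
$$
V_i(s')=V_i(s)\exp\Big(w_i(s')-w_i(s)-\int_s^{s'}\big(A(V-v)+\mu\big)_i\Big). \tag{21}
$$
It shows first that $\sup_{[t-T,t+T]}|V|$ is tight for each $T$. It then shows that the processes $V(t+\cdot)$ are tight, with continuous limits.

Consider a limit point, jointly with $W$. In Steps 3 and 4 we denote it again by $V=e^z$, and we write $w=-c\Pi W$. It satisfies (21) on the whole real line, and the family $([z(t)])_{t\in\mathbb R}$ is tight. In particular, $V_i>0$ for $i\in D_+$.

*Step 3: extinction on $D_0$.* By (21), each coordinate of $V$ is either identically zero or everywhere positive. Remove those which vanish. Lemmas B.1 and B.2 apply to the remaining ones, with constants that can be chosen uniformly over the finitely many possible subsets.

By tightness, $[z(-n)]/n\to0$ almost surely along a subsequence. By Gaussian tail bounds and the Borel–Cantelli lemma, almost surely for all large integers $T$,
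$$
\operatorname{osc}_{[t-r,t]}w\le\delta r\qquad\text{for all }t\in[-T,0]\text{ and }r\ge\sqrt T.
$$
Lemma B.2 then gives $\sup_{[-T,0]}[z]\le C\sqrt T$ for all large $T$, with a deterministic constant $C$.

We use the subscripts $+$ and $0$ for the blocks $D_+$ and $D_0$, and define
$$
A'=A_{00}-A_{0+}A_{++}^{-1}A_{+0},\qquad w'=w_0-A_{0+}A_{++}^{-1}w_+.
$$
The matrix $A'$ is positive definite, and $w'$ is a non-degenerate Brownian motion. The rows $D_+$ of the equation express $\int_{-T}^t(V-v)_+$ in terms of the other quantities. Substituting this expression in the rows $D_0$ gives, for $t\in[-T,0]$,
$$
z_0(t)=\hat w(t)-\int_{-T}^t\big(A'e^{z_0}+\mu_0\big),\qquad\hat w(t)=z_0(-T)+w'(t)-w'(-T)+O(\sqrt T).
$$
The last term equals $A_{0+}A_{++}^{-1}(z_+(t)-z_+(-T))$, so its constant is deterministic.

For $R>0$, consider the event
$$
\mathcal B_T=\Big\{\big|w_i'(t)-w_i'(-T)+R(t+T)/\sqrt T\big|\le\sqrt T\ \text{ for all }i\in D_0,\ t\in[-T,0]\Big\}.
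$$
Its probability is positive and does not depend on $T$. Brownian scaling is ergodic, so almost surely $\mathcal B_T$ occurs for infinitely many $T$ of the form $4^j$.

On $\mathcal B_T$, with $T$ large, the coordinates of $\hat w$ are at most $C\sqrt T$, and those of $\hat w(0)$ are at most $(C-R)\sqrt T$. Here $C$ does not depend on $R$. Lemma B.1, applied with $A'$ and $v=0$, yields $\int_{-T}^0|e^{z_0}|\le C\sqrt T$. Hence every remaining coordinate $i\in D_0$ satisfies
$$
z_i(0)\le(C'-R)\sqrt T,
$$
with $C'$ independent of $R$. Taking $R>C'$ and letting $T\to\infty$ contradicts $V_i(0)>0$. Thus $V$ vanishes on $D_0$ and solves (5).

*Step 4: uniqueness.* Let $e^z$ and $e^{z'}$ be two solutions of (5) on $D_+$, driven by the same noise and with tight logarithms. Set
$$
\ell(t)=\tfrac12\langle z-z',A_{++}^{-1}(z-z')\rangle,\qquad \varrho(t)=\langle z-z',e^z-e^{z'}\rangle\ge0.
$$
Then $\ell'=-\varrho$. Tightness gives $\ell(-\infty)<\infty$, so $\int_{-\infty}^0\varrho<\infty$ almost surely. It follows that $\mathbb E\int_{-n-1}^{-n}\min(\varrho,1)\to0$. There are therefore deterministic times $s_n\to-\infty$ at which $\varrho(s_n)\to0$ in probability. Since $z(s_n)$ and $z'(s_n)$ are tight, $\ell(s_n)\to0$ in probability. As $\ell$ is non-negative and non-increasing, it vanishes identically.

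Any two solutions can be coupled so that they are conditionally independent given $W$. The argument above then shows that they coincide. Hence the solution is a function of $W$, and the limit point of Step 2 is unique. This proves Theorem 1 iii), jointly with the convergence of $M$.

A time shift of a solution is a solution for the shifted noise, so $\mathcal V$ is stationary. By Lemma B.1, its time averages tend to $v$ almost surely. The ergodic theorem for non-negative functions gives $\mathbb E\mathcal V_0=v$, which completes the proof of Proposition 2.1.

*Step 5: the case $\beta>1/2$.* Now $M$ converges almost surely, so $w$ itself satisfies (17). We apply Step 2 to a fixed sample path. The quantities in (20) are bounded for large $t$. Every limit point of $V(t+\cdot)$ solves (21) on $\mathbb R$ with $w=0$, and $[\log V]$ is bounded along it.

Consider the Volterra function $\sum_{i\in D}V_i-\sum_{i\in D_+}v_i\log V_i$ (see [15]). Along such a solution it is bounded, with derivative
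$$
-\langle V-v,A(V-v)\rangle-\langle\mu,V\rangle.
$$
Hence $\int_{\mathbb R}|V-v|^2<\infty$, and $V(s_n)\to v$ for some $s_n\to-\infty$. The Volterra function is non-increasing and has its unique minimum at $v$, so $V\equiv v$. This proves Theorem 1 ii). ∎

### B.3 Proof of Theorem 2

*Step 1: coordinates in $I$ and $J$.* By Theorem 1 i), $\bar X_{n,J}=O(1/n)$ almost surely.

If $(f_k)$ is negligible, then for every $\varepsilon>0$,
$$
\Big|\sum_{k\le n}k^\beta f_k\Big|=\Big|\sum_{j\le n}\big(j^\beta-(j-1)^\beta\big)\sum_{k=j}^nf_k\Big|\le\varepsilon\Big(n^\beta+\sum_{k\le n}k^{-\gamma}\Big)+O(1).
$$
Since $\beta\le1-\gamma$, this sum is $o(n^{1-\gamma})$. Applying this to (10) gives, almost surely,
$$
n^\gamma\big(H(\bar X_n-x^\star)\big)_I+n^{\gamma-1}\sum_{k\le n}\xi_{k,I}+\frac{a_I}{1-\gamma}\to0. \tag{22}
$$
If $\beta\ne1/2$, then $\gamma<1/2$ and the middle term tends to $0$ almost surely.

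If $\beta=1/2$, the middle term converges in law to $\int_{-\infty}^0e^{t/2}dW_{t,I}$, jointly with $V(t_n+\cdot)$. Indeed, the indices $k\le\varepsilon n$ contribute a variance $O(\varepsilon)$. The other indices are handled by summation by parts and the convergence of $M$.

*Step 2: coordinates in $D$ when $\beta\ge1/2$.* In this case $h_k=1/k$, and
$$
n^\gamma\bar X_{n,D}=\sum_{k\le n}(k/n)^{1-\gamma}h_kV_k.
$$
For $s\in[t_k,t_{k+1})$, the weight $(k/n)^{1-\gamma}$ is at most $Ce^{(1-\gamma)(s-t_n)}$. It is equivalent to $e^{(1-\gamma)(s-t_n)}$, uniformly for $k\ge\varepsilon n$. By (20), the contribution of the times $s\le t_n-T$ is small when $T$ is large, uniformly in large $n$.

Theorem 1 then gives the limit $\int_{-\infty}^0e^{t/2}\mathcal V_t\,dt$ in law if $\beta=1/2$. If $\beta>1/2$, it gives the almost sure limit $v/(1-\gamma)$.

*Step 3: coordinates in $D$ when $\beta<1/2$.* Lemma B.1 and (18) give $\sum_{k\le n}h_k(V_k-v)=o(t_n)$ almost surely, and $t_n$ is of order $n^{1-2\beta}$. Summation by parts with the weights $k^\beta$ yields
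$$
\sum_{k\le n}k^{-\gamma}(V_k-v)=o(n^{1-\gamma}).
$$
Hence $n^\gamma\bar X_{n,D}\to v/(1-\gamma)$ almost surely.

*Step 4: conclusion.* Solving (22) for the coordinates in $I$ and using (4) gives the stated limits, as well as $\mathbb E\mathcal X=2v^\star$. Finally,
$$
F(\bar X_n)-F(x^\star)=\langle g_J,\bar X_{n,J}\rangle+\big(\tfrac12+o(1)\big)\langle\bar X_n-x^\star,H(\bar X_n-x^\star)\rangle, \tag{23}
$$
and the first term is $O(1/n)$. This gives the statements on the excess risk. ∎

*Proof of Corollary 2.2.* Taking positive parts and renormalizing is a Lipschitz operation near $x^\star$, and it fixes $x^\star$. It also keeps the weights in $J$ of order $1/n$. Tightness therefore follows from Theorem 2 and (23).

If $D=\emptyset$, this operation moves the point by only $O(1/n)$. By continuity in $L^2$, for either run we may replace $\xi_k$ in (22) by $G(x^\star,Z^k)-g$, up to an error tending to $0$ in $L^2$. The noise term is then the same for both runs. The constant terms are $2c\kappa_I$ and $4c\kappa_I$, and they cancel in the extrapolation. The central limit theorem concludes the proof. ∎

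## Appendix C. Proofs associated with the portfolio

*Proof of Proposition 3.1.* Let $j$ be a held risky asset. Since the correlation matrix is invertible, we can write $1+Z_j=\Xi e^{sN}$ with $s>0$. Here $N$ is a standard Gaussian variable independent of $(\Xi,(Z_i)_{i\ne j})$, and $\Xi$ is lognormal or constant.

Define $\mathrm{Put}(y,K)=\mathbb E(K-ye^{sN})^+$ for $y>0$ and $K\in\mathbb R$. The nonlinear part of $p_\lambda$ is $\frac\lambda\alpha\mathbb E\,\mathrm{Put}(y,K)$, where
$$
y=u_j\Xi,\qquad K=u_j-\theta-\sum_{i\ne j}u_iZ_i.
$$
Let $\psi$ be the density of $e^{sN}$, extended by zero. The function $\mathrm{Put}$ is smooth, with bounded first derivatives and second differential
$$
\frac{\psi(K/y)}y\Big(\delta K-K\frac{\delta y}y\Big)^2.
$$
Its derivatives of order two and three are bounded by $C/y$ and $C/y^2$ respectively. As $Z$ has four moments and $\Xi^{\pm1}$ have all moments, dominated convergence shows that $p_\lambda$ is $C^3$ near $x^\star$.

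Suppose that the Hessian vanishes in a direction $(\delta u,\delta\theta)$ with $\sum_i\delta u_i=0$, and put $r=\delta u_j/u_j^\star$. Then $\delta K=rK$ almost surely on $\{K>0\}$, an event of probability at least $\alpha$. Since $(Z_i)_{i\ne j}$ has a density, this forces $(\delta u,\delta\theta)=r(u^\star,\theta^\star)$. Summing the weights gives $r=0$, which proves Assumption 1.

The moment condition follows from (6). The map $G$ is continuous at $(x^\star,Z)$ almost surely. The conditional covariances therefore converge to $\Gamma=\mathrm{Cov}\,G(x^\star,Z)$, by uniform integrability.

Finally, suppose that a linear combination of the coordinates of $G(x^\star,Z)$ is constant. On the event $\{\chi=0\}$, the existence of a density forces its asset coefficients to vanish. Its coefficient on $\theta$ then vanishes too, because $\chi$ is not constant. Hence $\Gamma$ is positive definite. ∎

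*Proof of Proposition 3.2.* The minimizer is unique and stays in a compact set, so it depends continuously on $\lambda$. Since $Z$ has a density, so does the multiplier $\partial_{u_i}p_\lambda-\min_j\partial_{u_j}p_\lambda$ of the asset, computed with all $m$ weights as coordinates. The values of $\lambda$ at which the asset is held, and those at which it is dominated, thus form two disjoint relatively open sets. The first is neither empty nor the whole interval. By connectedness, some $\lambda$ belongs to neither. ∎

*Proof of Corollary 3.3.* Regard $B$ as a matrix with columns indexed by $I$, by dropping the column of asset $0$ and adding a zero column for $\theta$. Let $D'$ be the set of assets that are not held. By (6) and (7),
$$
G_{D'}-BG_I=-\Big(1+\frac\lambda\alpha\chi\Big)e.
$$
On the face $\{u_{D'}=0\}$, the variable $\chi$ is independent of $e$. Hence $\nabla_{D'}F=B\nabla_IF$ on this face near $x^\star$. Evaluating this identity and its first two derivatives at $x^\star$ gives
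$$
D=D',\qquad H_{DI}=BH_{II},\qquad \Pi\kappa=0.
$$
Since $\mathbb P(\chi=1)=\alpha$ at $x^\star$, we also get $\Pi\Gamma\Pi^T=\sigma^2\Omega$.

Moving from $x^\star$ by $\Pi^T\delta$ adds $\langle\delta,e\rangle$ to the return of the portfolio and leaves $\theta$ unchanged. Differentiating twice in $\delta$ gives $S=\Pi H\Pi^T=s_0\Omega$. Therefore $v$ minimizes
$$
\frac{s_0}2\langle v,\Omega v\rangle-\frac\gamma c\sum_iv_i\qquad\text{over }v\ge0,
$$
and so $v=\gamma\pi/(cs_0\nu)$. Together with Theorem 1 ii), this proves i).

For $\beta=1/2$, the diffusion (5) has covariance $\Sigma=c^2\sigma^2\Omega_{++}$ and drift $-\frac12\Sigma\nabla\mathcal U$, where
$$
\mathcal U(z)=\frac{2s_0}{c\sigma^2}\sum_{i\in D_+}(e^{z_i}-v_iz_i).
$$
It does not explode, by Lemma B.1, and it is reversible for the probability density proportional to $e^{-\mathcal U}$. By Proposition 2.1, its stationary version is $\log\mathcal V$. Under this density, the variables $e^{z_i}$ are independent Gamma variables with rate $2s_0/(c\sigma^2)$ and shapes $2s_0v_i/(c\sigma^2)=\pi_i/(c^2\sigma^2\nu)$. Theorem 1 iii) gives ii). ∎
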